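# Randomized maximum-contrast selection: a correction and a short proof of approximate support recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-contrast selection estimates the support of a sparse regression vector by a vote among weighted Lasso fits on small disjoint subsamples. The main theorem of Bradic (2013) asserts that the selected set contains the true support with high probability, and bounds its expected number of false positives. We show that each assertion is false under the stated hypotheses, so the theorem cannot be proved as written. We then prove both inequalities in their original form under three further conditions: the penalty dominates the noise, a sparse eigenvalue is bounded, and the nonzero coefficients are not too small. Counterexamples show that none of the three can simply be deleted. The proof takes about a page and uses only the optimality conditions of the Lasso and the inequalities of Bernstein and Markov. No irrepresentable condition is needed.

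## 1. Introduction

When a data set is too large to be fitted in one piece, one can select variables on small parts of it and combine the answers. Consider the linear model

$$\mathbf Y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon, \tag{1}$$

where $\mathbf X\in\mathbb R^{n\times p}$ and $\boldsymbol\beta^*$ has support $S$ of size $s$, with $1\le s<p$. The aim is to find a set that contains $S$ and few other indices.

Several methods of this kind have been studied. Bach (2008) intersects Lasso supports over bootstrap samples, and Wang, Peng and Dunson (2014) take a majority vote over disjoint subsets. Meinshausen and Bühlmann (2010) bound the false positives of a vote over half-samples. Shah and Samworth (2013) refine that bound, and Beinrucker, Dogan and Blanchard (2016) extend it to many disjoint subsamples. Bradic (2013) combines random reweighting within subsamples, intersection across subsamples, and a vote. Theorem 3 of that paper, its main result, claims approximate recovery of $S$ without an irrepresentable condition. All our references to it are to the arXiv text.

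Our results have three parts. The first is a deterministic statement about one weighted fit. The second derives the two inequalities of Bradic's theorem from it, under three added conditions. The third shows that the theorem is false if any one of these conditions is omitted. **We therefore prove a corrected theorem and disprove the original one.**

We know of no other proof or correction of the theorem. The original argument compares each fit with the Lasso on the full data and bounds residuals outside the subsample. It also uses a concentration inequality for dependent weights and an auxiliary optimization problem for the penalty. We need none of these steps. After conditioning on the weights, each fit is an ordinary Lasso, and one identity controls both the variables it misses and those it adds.

The ingredients of our proof are known, and we prove them in the form needed.

- The cone argument, and the counting of selected variables through the optimality conditions, follow Bickel, Ritov and Tsybakov (2009).
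- Counts in terms of sparse eigenvalues appear in Zhang and Huang (2008) and Belloni and Chernozhukov (2013). The argument by contradiction on a subset of the selected variables appears, for example, in Foucart, Tadmor and Zhong (2020).
- Multiplying selection probabilities over disjoint subsamples is the idea of Meinshausen and Bühlmann (2010). They also remark that their "not worse than random guessing" assumption can be dropped at a cost in constants. We do not use that assumption.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms. The vector $\mathbf v_J$ agrees with $\mathbf v$ on $J$ and vanishes elsewhere. Row $l$ of $\mathbf X$ is $\mathbf X_l$, and $\mathbf X_I$ consists of the rows in $I$.

Section 2 defines the estimator. Section 3 states the original claim, the corrected theorem (Theorem 2) and the counterexamples (Theorem 3). Section 4 discusses them, and Sections 5–7 contain the proofs.

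## 2. Randomized Maximum-Contrast Selection

Let $I_1,\dots,I_d$ be disjoint subsets of $\{1,\dots,n\}$ of size $N$, with $d=bm$ and $dN\le n$. Subsample $i$ receives $K$ weight vectors $\mathbf w_{i:1},\dots,\mathbf w_{i:K}$, with positive entries and independent of the data. For $\lambda_N>0$, the sub-Lasso fit is

$$\hat{\boldsymbol\beta}_{i:k}\in\arg\min_{\boldsymbol\beta}\Big\{\frac1{2n}\sum_{l\in I_i}w_{i:k,l}\,(Y_l-\mathbf X_l\boldsymbol\beta)^2+\lambda_N\|\boldsymbol\beta\|_1\Big\}. \tag{2}$$

If there are several minimizers, we take the one of least Euclidean norm. Bradic imposes the following conditions on the weights and the errors.

**Condition 1.** Each weight vector has exchangeable entries with sum $n$, and $\frac12\log E\exp(2\max_l w_l)\le p^{n/N}/n$.

**Condition 2.** The errors are i.i.d., centered and independent of $\mathbf X$, with $E|\varepsilon_1|^\nu\le \nu!\,\sigma^2c^{\nu-2}/2$ for all integers $\nu\ge2$.

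Let $\hat S_{i:k}$ be the support of $\hat{\boldsymbol\beta}_{i:k}$, and put $\hat S_i=\bigcup_{k\le K}\hat S_{i:k}$. The subsamples form $b$ groups of size $m$. A group votes for $j$ when all its members select $j$:

$$V_j=\sum_{q=1}^b\mathbf 1\Big\{j\in\bigcap_{l=1}^m\hat S_{mq+1-l}\Big\},\qquad \pi_j^*=\frac{V_j+\sqrt b/2}{b+\sqrt b},\qquad \hat S_\tau=\{j:\pi_j^*\ge\tau\}.$$

With $\tau_0=1/(2+2\sqrt b)$, this says

$$\hat S_\tau=\{j:V_j\ge r\},\qquad r=\big\lceil (b+\sqrt b)(\tau-\tau_0)\big\rceil. \tag{3}$$

We take $\tau_0<\tau\le1-\tau_0$, which means $1\le r\le b$. Any other threshold selects everything or nothing.

As in the original proof, the subsamples are treated as independent. Precisely, we assume that the triples $(\mathbf X_{I_i},\boldsymbol\varepsilon_{I_i},(\mathbf w_{i:k})_{k\le K})$, $i\le d$, are independent. Anything they share, such as the partition or a common draw of the weights, is held fixed. Condition 4 below refers to the resulting conditional law.

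## 3. Theoretical Properties

Each fit has a weighted Gram matrix and a noise vector,

$$\mathbf G_{i:k}=\frac1n\sum_{l\in I_i}w_{i:k,l}\,\mathbf X_l^T\mathbf X_l,\qquad \mathbf z_{i:k}=\frac1n\sum_{l\in I_i}w_{i:k,l}\,\mathbf X_l^T\varepsilon_l .$$

We omit the subscript $i{:}k$ when a single fit is meant. Conditions on the design and weights are required almost surely for every fit.

**Condition 3 (restricted eigenvalue).** There is $\zeta_N>0$ such that $\mathbf v^T\mathbf G\mathbf v\ge\zeta_N^2\|\mathbf v_J\|^2$ whenever $|J|\le2s$ and $\|\mathbf v_{J^c}\|_1\le3\|\mathbf v_J\|_1$.

Let $\zeta_n$ be the best such constant for $\mathbf X^T\mathbf X/n$.

**Condition 4.** For each $i$, the indicators $\mathbf 1\{j\in\hat S_i\}$, $j\notin S$, are exchangeable.

The *original hypotheses* are Conditions 1–4, unit Euclidean norm for the columns of $\mathbf X$, and the bound $|X_{lj}|\le c_2\sqrt{N/\log p}$ on each subsample, for a constant $c_2>1$. Bradic's Theorem 3 claims that there are a universal $c'>1$ and a constant $C=C(m)$ with the following property. Under the original hypotheses, if

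$$\frac1{c'}\sqrt{\frac{\log p}{n}}\le\lambda_N\le c'\sqrt{\frac{\log p}{n}}, \tag{4}$$

then

$$P(S\subseteq\hat S_\tau)\ge1-p^{1-c'} \tag{5}$$

and

$$\sup_{\tau>\tau_0}E|S^c\cap\hat S_\tau|\le 2C\,\frac{\sqrt b}{1+\sqrt b}\,\frac{K^ms^m}{N^mp^{m-1}\zeta_n^{2m}}. \tag{6}$$

We add the following three conditions.

**Condition 5 (noise level).** Put $x=\log(2dp^{c'})$ and $\mathbf a_j=(w_lX_{lj}/n)_{l\in I_i}$. For every $j$,
$$\lambda_N\ge2\sigma\|\mathbf a_j\|\sqrt{2x}+2c\|\mathbf a_j\|_\infty\,x .$$

**Condition 6 (sparse eigenvalue).** For some $L\ge1$, we have $\mathbf v^T\mathbf G\mathbf v\le L\zeta_N^2\|\mathbf v\|^2$ whenever $\mathbf v$ has at most $9Ls+1$ nonzero entries.

**Condition 7 (signal strength).** $\min_{j\in S}|\beta_j^*|>3\lambda_N\sqrt s/(2\zeta_N^2)$.

Under the original hypotheses, Condition 6 always holds for some $L$, since any upper bound on $\lambda_{\max}(\mathbf G)/\zeta_N^2$ will do. What matters is that $L$ enters the conclusion.

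### 3.1. Support sets

**Theorem 1.** *Assume Condition 3, and consider a fit with $\|\mathbf z_{i:k}\|_\infty\le\lambda_N/2$.*

*(a) Under Condition 7, $S\subseteq\hat S_{i:k}$.*

*(b) Under Condition 6, $|\hat S_{i:k}\setminus S|\le9Ls$.*

### 3.2. Approximate recovery

The next result is the corrected main theorem.

**Theorem 2.** *Assume Conditions 2, 3 and 5, with $c'\ge2$.*

*(a) Under Condition 7, inequality (5) holds.*

*(b) Under Conditions 4 and 6,*
$$E|S^c\cap\hat S_\tau|\le\frac br\,\frac{(11KLs)^m}{p^{m-1}}. \tag{7}$$
*If in addition the columns of $\mathbf X$ have unit norm, then (6) holds with $C=(11L/m)^m$. It also holds with $C=1$ if $n/N\ge11Lb^{1/m}$.*

Neither Condition 1 nor the bound on the entries of $\mathbf X$ is used. Inequalities (5) and (7) hold for any scaling of the columns.

**Remark 1.** Suppose that $w_l\le Rn/N$ and $|X_{lj}|\le M$. Then Condition 5 holds as soon as
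$$\lambda_N\ge2RM\big(\sigma\sqrt{2x/N}+cx/N\big).$$
Let $R,\sigma,c,c'$ be bounded and $d\le p$, so that $x=O(\log p)$. For unit columns with $M=O(n^{-1/2})$, the whole range (4) is admissible once $N$ exceeds a constant multiple of $\sqrt{\log p}$. For entries of order one and $N\ge\log p$, the displayed bound is of order $\sqrt{\log p/N}$.

**Remark 2.** For random designs or weights, Conditions 3, 5 and 6 may be allowed to fail with probability at most $\delta$ for each fit. The same proof then subtracts $d\delta$ from the right side of (5), and replaces $11KLs$ by $11KLs+Kp\delta$ in (7).

For small subsamples, (6) needs none of the three added conditions.

**Proposition 1.** *Assume Condition 4, unit columns, and almost sure uniqueness of the minimizers in (2). If $b^{1/m}N^2\le sn$, then (6) holds with $C=2^m$.*

### 3.3. Failure of the original statement

**Theorem 3.** *Fix any $c'>1$, $C>0$ and $m\ge1$. For each item below there is a model that satisfies the original hypotheses and has the stated properties for every $\lambda_N$ in (4).*

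*(a) Conditions 5 and 6 hold, with $L=1$, but $P(S\subseteq\hat S_\tau)=0$.*

*(b) Conditions 5 and 7 hold, the errors are standard Gaussian and $p>n$, but (6) fails. The number $b$ can be prescribed, so $N/n$ can be arbitrarily small.*

*(c) Conditions 6 and 7 hold, with $L=1$, but (6) fails, already at $\tau=1/2$.*

**Remark 3.** The failure of (5) in (a) occurs for every design and weight distribution allowed by the original hypotheses, however the partition is drawn. It therefore does not depend on our independence convention.

Parts (b) and (c) remain true if $\zeta_n$ is replaced in (6) by the best constant $\zeta_N$. Rescaling the columns to norm $\sqrt n$ does not rescue the statement either. In that scaling, example (c) has entries $\pm1$ and standard Gaussian errors, and the method selects $(1-o(1))p$ false variables on average.

## 4. Discussion

The counterexamples correspond to identifiable gaps in the original argument.

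- The inclusion $S\subseteq\hat S_{i:k}$ is obtained there by comparison with the full-data Lasso, with no lower bound on the coefficients.
- The bound on $E|\hat S_i|$ in that proof contains the largest eigenvalue of the weighted Gram matrix. This factor is absent from (6).
- Reweighting $N$ observations to total mass $n$ does not reduce the noise to that of $n$ observations. With unit columns, the range (4) can still dominate the noise because the entries of $\mathbf X$ are small. The price appears in Condition 7, where $\zeta_N^2$ is then typically of order $1/n$.

The factor $N^{-m}$ in (6) should also not be read as a gain. Unit columns force $N\zeta_n^2\le N/n$, so (7) is the more informative bound. It confirms the qualitative claim made for the method: intersecting $m$ independent selections gives $O(s^m/p^{m-1})$ false positives when $K$, $L$, $m$ and $b/r$ are bounded.

## 5. Preliminary Lemmas

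From now on write $\lambda=\lambda_N$. Up to an additive constant, the objective in (2) is

$$\tfrac12(\boldsymbol\beta-\boldsymbol\beta^*)^T\mathbf G(\boldsymbol\beta-\boldsymbol\beta^*)-\mathbf z^T\boldsymbol\beta+\lambda\|\boldsymbol\beta\|_1. \tag{8}$$

Hence $\hat{\boldsymbol\beta}$ is a minimizer if and only if, for some $\mathbf u$,

$$\mathbf G(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)=\mathbf z-\lambda\mathbf u,\qquad\|\mathbf u\|_\infty\le1,\qquad u_j=\operatorname{sign}\hat\beta_j\ \text{ when }\hat\beta_j\ne0. \tag{9}$$

**Lemma 1.** *Under Conditions 2 and 5, every fit satisfies $P(\|\mathbf z\|_\infty>\lambda/2)\le p^{1-c'}/d$.*

The second lemma is used only in Theorem 3(b). It is a version, with many false variables, of an example in Zhao and Yu (2006) where the irrepresentable condition fails.

**Lemma 2.** *Fix an integer $t\ge5$. For all large $N$ there is an $N\times N^2$ matrix $\mathbf A$ with unit columns and the following properties.*

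*(i) The first $t$ columns are orthogonal to all the others, and their Gram matrix $\boldsymbol\Gamma$ satisfies $\lambda_{\min}(\boldsymbol\Gamma)\ge1/8$.*

*(ii) $\boldsymbol\Gamma\mathbf g=-(1,\dots,1)^T$, where $g_j=-2+4/t$ for $j\le4$ and $g_j=3/t$ for $5\le j\le t$.*

*(iii) $\|\mathbf A\mathbf v\|^2\ge\|\mathbf v_J\|^2/16$ whenever $|J|\le8$ and $\|\mathbf v_{J^c}\|_1\le3\|\mathbf v_J\|_1$.*

## 6. Proofs of the Main Results

### 6.1. Proof of Theorem 1

Put $\mathbf h=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$, $\Delta=(\mathbf h^T\mathbf G\mathbf h)^{1/2}$ and $F=\hat S_{i:k}\setminus S$. By (9),

$$|(\mathbf G\mathbf h)_j|\le\tfrac32\lambda\ \text{ for all }j,\qquad u_j(\mathbf G\mathbf h)_j\le-\tfrac12\lambda\ \text{ for }j\in F. \tag{10}$$

We have $h_j=u_j|h_j|$ on $F$ and $h_j=0$ outside $S\cup F$. Summing $h_j(\mathbf G\mathbf h)_j$ over $j$ therefore gives

$$0\le\Delta^2\le\tfrac32\lambda\|\mathbf h_S\|_1-\tfrac12\lambda\|\mathbf h_{S^c}\|_1 .$$

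In particular $\|\mathbf h_{S^c}\|_1\le3\|\mathbf h_S\|_1$, so $\zeta_N\|\mathbf h_S\|\le\Delta$ by Condition 3. The same display gives $\Delta^2\le\frac32\lambda\sqrt s\,\|\mathbf h_S\|$. Together these yield

$$\zeta_N\|\mathbf h_S\|\le\Delta\le\frac{3\lambda\sqrt s}{2\zeta_N}. \tag{11}$$

(a) By (11) and Condition 7, $|h_j|<|\beta_j^*|$ for $j\in S$. Hence $\hat\beta_j\ne0$.

(b) Suppose $|F|>9Ls$, and choose $J\subseteq F$ with $|J|=\lfloor9Ls\rfloor+1$. By (10), the Cauchy–Schwarz inequality, Condition 6 and (11),

$$\tfrac12\lambda|J|\le-\mathbf u_J^T\mathbf G\mathbf h\le(\mathbf u_J^T\mathbf G\mathbf u_J)^{1/2}\Delta\le\tfrac32\lambda\sqrt{Ls|J|}.$$

Thus $|J|\le9Ls$, a contradiction. ∎

### 6.2. Proof of Theorem 2

(a) By Lemma 1, with probability at least $1-p^{1-c'}$ we have $\|\mathbf z_{i:1}\|_\infty\le\lambda/2$ for all $i\le d$. On this event Theorem 1(a) gives $V_j=b\ge r$ for every $j\in S$.

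(b) By Condition 4, the probability $\theta_i=P(j\in\hat S_i)$ is the same for all $j\notin S$. Since $\theta_i\le1$,
$$p\theta_i\le(p-s)\theta_i+s=E|\hat S_i\setminus S|+s.$$
Let $Q=s+\max_iE|\hat S_i\setminus S|$. By independence of the subsamples, $EV_j\le b(Q/p)^m$ for $j\notin S$. Markov's inequality and (3) give

$$E|S^c\cap\hat S_\tau|=\sum_{j\notin S}P(V_j\ge r)\le\frac br\,\frac{Q^m}{p^{m-1}}. \tag{12}$$

By Theorem 1(b) and Lemma 1, each fit has on average at most $9Ls+p\cdot p^{1-c'}\le9Ls+1$ false positives. Hence $Q\le s+K(9Ls+1)\le11KLs$, which proves (7).

For unit columns, a coordinate vector in the definition of $\zeta_n$ shows that $\zeta_n^2\le1/n$. Also $2\sqrt b\ge1+\sqrt b$. Therefore

$$\text{the right side of (6) is at least }\ C\,\frac{(Ksn/N)^m}{p^{m-1}}. \tag{13}$$

As $r\ge1$, inequality (7) implies (6) whenever $C\ge b(11LN/n)^m$. This gives the claim for $C=1$. It also gives the claim for $C=(11L/m)^m$, because $N/n\le1/(bm)$. ∎

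### 6.3. Proof of Proposition 1

Suppose a minimizer $\hat{\boldsymbol\beta}$ has more than $N$ nonzero entries. Then some $\mathbf v\ne0$ supported on these entries satisfies $\mathbf X_{I_i}\mathbf v=0$. The objective at $\hat{\boldsymbol\beta}+\alpha\mathbf v$ is affine in $\alpha$ near $0$, and so is constant there, contrary to uniqueness.

Thus $Q\le s+KN$ in (12), whose derivation used only Condition 4 and independence. Both $b^{1/m}s$ and $b^{1/m}KN$ are at most $Ksn/N$. Hence $bQ^m\le(2Ksn/N)^m$, and (13) completes the proof. ∎

### 6.4. Proof of Theorem 3

In the explicit models we take $K=1$, $n=dN$, $p\ge N\ge\max(4,\log p)$, and all weights equal to $d$. Condition 1 then reads $d^2N\le p^d$, which holds because $p^{d-1}\ge4^{d-1}\ge d^2$. Unit columns have entries of size at most $1$, so the bound on the entries holds too. Gaussian errors of variance $\sigma^2$ satisfy Condition 2 with $c=\sigma$. All limits below are uniform over $\lambda$ in (4).

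The *orthogonal design* has $p=N$ a power of $2$ and $\mathbf X_{I_i}=\mathbf H/\sqrt n$ for every $i$. Here $\mathbf H$ is a Hadamard matrix: its entries are $\pm1$ and $\mathbf H^T\mathbf H=N\mathbf I$. This design has unit columns, $\mathbf G=\mathbf I/n$, $\zeta_N^2=\zeta_n^2=1/n$ and $L=1$.

#### 6.4.1. Part (a)

Take any design and weights allowed by the original hypotheses. Let $\beta_j^*=\eta>0$ for $j\in S$, and let the errors be $\pm\eta$ with equal probability. Choose $\eta$ so that $(s+1)\eta$ is below the lower end of (4).

Since $|X_{lj}|\le1$, $|Y_l|\le(s+1)\eta$ and $\sum_lw_l=n$,
$$\Big|\frac1n\sum_{l\in I_i}w_lX_{lj}Y_l\Big|\le(s+1)\eta<\lambda\quad\text{for all }j.$$
The objective (2) at $\boldsymbol\beta$ thus exceeds its value at $0$ by at least $(\lambda-(s+1)\eta)\|\boldsymbol\beta\|_1$. So every fit is zero, Condition 4 holds trivially, and $\hat S_\tau=\emptyset$.

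Condition 2 holds with $\sigma=c=\eta$. Since $\|\mathbf a_j\|_\infty\le\|\mathbf a_j\|\le1$, Condition 5 holds for small $\eta$. The orthogonal design gives an instance with $L=1$.

#### 6.4.2. Part (b)

Fix $b$, and hence $d$. Choose $t\ge5$ with
$$\Big(\frac{t-4}2\Big)^m>2C(64d)^m .$$
Let $N\to\infty$ and $p=N^2$. Take $S=\{1,2,3,4\}$, $\beta_j^*=n$ on $S$, and standard Gaussian errors. Obtain $\mathbf A_i$ from the matrix of Lemma 2 by permuting columns $5,\dots,p$ uniformly at random, independently for each $i$. Set $\mathbf X_{I_i}=\mathbf A_i/\sqrt d$.

*The hypotheses hold.* The columns of $\mathbf X$ have unit norm, and Condition 4 follows from the random permutation. We have $\mathbf G_{i:1}=\mathbf A_i^T\mathbf A_i/n$, and $\mathbf X^T\mathbf X/n$ is the average of these matrices. By Lemma 2(iii), Condition 3 holds with $\zeta_N^2=1/(16n)$, and $\zeta_n^2\ge1/(16n)$.

Condition 7 reads $n>48n\lambda$, which holds for large $N$ because $\lambda\to0$. Condition 5 holds for large $N$ because $\|\mathbf a_j\|_\infty\le\|\mathbf a_j\|=(nN)^{-1/2}$ and $x=O(\log N)$.

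*Each fit selects many false variables.* By Lemma 2(i), the objective (8) splits into a strictly convex problem for the $t$ distinguished columns and a separate problem for the rest. Restrict all vectors to these $t$ coordinates, in their original order, and put
$$\tilde{\boldsymbol\beta}=\boldsymbol\beta^*+n\lambda\mathbf g+n\boldsymbol\Gamma^{-1}\mathbf z .$$
The last term has law $\mathcal N(0,d\boldsymbol\Gamma^{-1})$, which does not depend on $N$. Every coordinate of $\boldsymbol\beta^*+n\lambda\mathbf g$ tends to $+\infty$, since $\lambda\to0$ and $n\lambda\to\infty$. So for large $N$, all coordinates of $\tilde{\boldsymbol\beta}$ are positive with probability at least $1/2$.

On that event, Lemma 2(ii) shows that $\tilde{\boldsymbol\beta}$ satisfies (9) with $\mathbf u=(1,\dots,1)^T$. The fit then selects at least $t-4$ false variables. Each false variable is therefore selected by a given subsample with the same probability $\theta\ge(t-4)/(2(p-4))$.

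*Conclusion.* For a threshold with $r=1$, the first group alone gives
$$E|S^c\cap\hat S_\tau|\ge(p-4)\theta^m\ge\frac{((t-4)/2)^m}{p^{m-1}}>\frac{2C(64d)^m}{p^{m-1}}.$$
The last expression is at least the right side of (6), since $s=4$ and $N\zeta_n^2\ge1/(16d)$.

#### 6.4.3. Part (c)

Take the orthogonal design with $p\to\infty$ and $b=\lceil\sqrt p\,\rceil$. Let $S=\{1\}$, $\beta_1^*=n$ and $\varepsilon_l\sim\mathcal N(0,n)$. Condition 7 reads $\lambda<2/3$, which holds for large $p$.

Here $\mathbf z\sim\mathcal N(0,\mathbf I/N)$, and by (9) an index $j\ne1$ is selected exactly when $|z_j|>\lambda$. These events are independent and have a common probability $\theta$, so Condition 4 holds. Since $\lambda\sqrt N\le c'\sqrt{\log p/d}\to0$, we have $\theta\to1$.

Markov's inequality applied to $b-V_j$ gives $P(V_j<b/2)\le2(1-\theta^m)\to0$. Hence
$$E|S^c\cap\hat S_{1/2}|=(1-o(1))\,p,$$
whereas the right side of (6) is at most $2Cp(d/p)^m=o(p)$.

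For the last assertion of Remark 3, replace $(\mathbf X,\boldsymbol\beta^*,\boldsymbol\varepsilon)$ by $(\sqrt n\,\mathbf X,\boldsymbol\beta^*/n,\boldsymbol\varepsilon/\sqrt n)$. The new objective at $\boldsymbol\beta/n$ is $1/n$ times the old objective at $\boldsymbol\beta$, so no selected set changes. The right side of (6) only decreases. ∎

## 7. Proofs of Lemmas

### 7.1. Proof of Lemma 1

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $\xi_l$ are independent and centered, and $\sum_lE|\xi_l|^\nu\le\nu!\,v\kappa^{\nu-2}/2$ for all integers $\nu\ge2$, then for $x>0$,
$$P\Big(\Big|\sum_l\xi_l\Big|>\sqrt{2vx}+\kappa x\Big)\le2e^{-x}.$$

Condition on the design and the weights. Then $z_j=\sum_la_{j,l}\varepsilon_l$, and the inequality applies with $v=\sigma^2\|\mathbf a_j\|^2$ and $\kappa=c\|\mathbf a_j\|_\infty$. By Condition 5, $P(|z_j|>\lambda/2)\le2e^{-x}=p^{-c'}/d$. Summing over $j$ proves the lemma. ∎

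### 7.2. Proof of Lemma 2

Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the standard basis of $\mathbb R^N$. The first $t$ columns are
$$\mathbf A^j=\mathbf e_j\quad(1\le j\le4),\qquad\mathbf A^j=\tfrac13(\mathbf e_0+\mathbf e_1+\dots+\mathbf e_4+2\mathbf e_j)\quad(5\le j\le t).$$
The others are unit vectors in the span of the remaining $N'=N-t-1$ basis vectors, with pairwise inner products at most $\mu=2^{-11}$ in absolute value.

Such vectors exist for large $N$. By Hoeffding's inequality, an average of $N'$ independent random signs exceeds $\mu$ in absolute value with probability at most $2e^{-N'\mu^2/2}$. Independent normalized sign vectors therefore fail with probability at most $N^4e^{-N'\mu^2/2}<1$.

(i) Orthogonality holds by construction. For $\mathbf v\in\mathbb R^t$, the vector $\mathbf y=\sum_{j\le t}v_j\mathbf A^j$ has coordinates
$$y_0=\tfrac13\sum_{j=5}^tv_j,\qquad y_j=v_j+y_0\quad(1\le j\le4),\qquad y_j=\tfrac23v_j\quad(5\le j\le t).$$
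Hence
$$\|\mathbf v\|^2\le2\sum_{j=1}^4(y_j^2+y_0^2)+\tfrac94\sum_{j=5}^ty_j^2\le8\|\mathbf y\|^2=8\,\mathbf v^T\boldsymbol\Gamma\mathbf v .$$

(ii) For $\mathbf v=\mathbf g$, the three kinds of coordinates are $1-4/t$, $-1$ and $2/t$ respectively. So $\mathbf y$ has inner product $-1$ with each of the first $t$ columns.

(iii) By (i) and the bound on the inner products, $\|\mathbf A\mathbf v\|^2\ge\|\mathbf v\|^2/8-\mu\|\mathbf v\|_1^2$ for all $\mathbf v\in\mathbb R^{N^2}$. For $\mathbf v$ and $J$ as in (iii), $\|\mathbf v\|_1^2\le16\|\mathbf v_J\|_1^2\le128\|\mathbf v_J\|^2$. The claim follows because $128\mu=1/16$. ∎
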